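\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Eigenvectors and Controllability of\\ Lattice Graph Percolation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling and control of a network through its shift operator depend on whether eigenvalues repeat and on where eigenvectors vanish. A lattice graph, meaning a Cartesian product of complete graphs, is highly degenerate in this respect: in fixed dimension with long sides, almost every node must be sampled. This paper shows that independent link failures remove the degeneracy. Suppose that the lattice has $N$ nodes, that its longest side has size $M\geq C\log^2N$, and that the link probabilities are bounded away from $0$ and $1$. With probability at least $1-e^{-c\sqrt M}$, no adjacency eigenvector has a zero entry, so any one node observes and controls the adjacency dynamics. With the same probability, the Laplacian and the normalized Laplacian have simple spectra, and their nonconstant eigenvectors take distinct values along each line in the longest direction. Any two nodes of such a line therefore control the consensus dynamics. If $M/\log^6N\to\infty$, then with high probability all but $o(N)$ nodes control the unnormalized Laplacian dynamics alone. The results hold for every supergraph that splits into cliques of size comparable to $M$ connected by matchings of comparable size, which includes band graphs and geometric graphs. They are exact algebraic statements and give no bounds on numerical conditioning.
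\end{abstract}

\section{Introduction}

Graph signal processing studies signals on a network by means of a shift operator $S$, usually the adjacency matrix $A$, the Laplacian $L$, or the row-normalized Laplacian $\widehat L$. Several of its basic constructions require the spectral decomposition of $S$ to be nondegenerate. The graph Fourier basis is unique up to scaling, and every shift invariant filter is a polynomial in $S$, exactly when the eigenvalues are distinct \cite{SM,Chen}. A general signal $f$ can be recovered from the values of $f,Sf,S^2f,\ldots$ at one node exactly when no eigenvector vanishes at that node \cite{Marques}. For $S=L$, the same condition decides whether one leader can steer a consensus network \cite{Tanner}.

Kruzick and Moura \cite{KM,KM2}, motivated by filter design for unreliable networks, studied the random graph obtained by keeping each link of an $M_1\times\cdots\times M_D$ lattice graph independently. They computed a deterministic approximation to its empirical spectral distribution. Such an approximation cannot detect a repeated eigenvalue or a zero of an eigenvector, and for this model both are real concerns. Before any link fails, one eigenvalue has multiplicity $\prod_d(M_d-1)$, so at least that many nodes are needed to observe or control the network. The failures are discrete, so arguments based on generic weights do not apply. Indeed, nearest neighbor percolation on $\mathbb Z^D$ is known to create finitely supported eigenvectors \cite{Chayes}.

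Earlier positive results concern percolation of the complete graph, which is the case $D=1$. Tao and Vu \cite{TV} proved that the adjacency spectrum is simple with high probability, and Nguyen, Tao, and Vu \cite{NTV} proved that the eigenvectors have no zero entries. O'Rourke and Touri \cite{OT1,OT2} obtained controllability theorems. Following Luh and Vu \cite{LV}, Lopatto and Luh \cite{LL} reached Erd\H{o}s--R\'enyi graphs of mean degree $\log^{7+\epsilon}N$. The Laplacian is harder because its diagonal depends on its other entries. Christoffersen, Luh, Nguyen, and Wang \cite{CLNW} showed for fixed link probability that its spectrum is simple and that each eigenvector has at most one zero. The proofs in these works use the fact that every pair of nodes carries a random link. For band patterns of polynomial width, Han \cite{Han} studied invertibility. In a lattice graph only a vanishing fraction of the pairs carry a random link, and the degree may be polylogarithmic.

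This paper treats all three shift operators on lattice graphs of any dimension with a side of size at least $C\log^2N$, and on a wider class of supergraphs assembled from cliques of that size. Link probabilities are bounded away from $0$ and $1$ throughout. With high probability, the number of nodes needed for observation or control falls to one for $A$ and to at most two for $L$ and $\widehat L$. For the wider class, the requirement on the clique size is within a factor $\log N$ of being necessary.

The proof uses the randomness of one clique at a time. The rest of the network may be much larger than that clique, and its effect depends on the unknown eigenvalue. The argument therefore uses no norms or nets. It counts the dimensions of solution spaces as equations are revealed, simultaneously for all values of the spectral parameter. Three ideas are borrowed: the comparison with sparser random vectors of Hal\'asz \cite{Halasz} and of Kahn, Koml\'os, and Szemer\'edi \cite{KKS}, the decoupling of Costello, Tao, and Vu \cite{CTV}, and the reshuffling of the neighbors of two nodes used in \cite{CLNW}.

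Section \ref{SecBackground} defines the models and collects the anticoncentration tools. Section \ref{SecMain} states the main result as Theorem \ref{MainThm}, proves it through five lemmas, and applies it to lattice graphs in Corollary \ref{MainCor}. Theorem \ref{LeaderThm} then treats Laplacian control from a single node. Section \ref{SecConclusion} lists what remains open.

\section{Background}\label{SecBackground}

\subsection{Random Graphs}

The \textbf{lattice graph} with sides $M_1,\ldots,M_D\geq2$ has the tuples in $\prod_d\{1,\ldots,M_d\}$ as nodes. Two tuples are adjacent when they disagree in a single coordinate. A \textbf{line} in direction $d$ is a clique obtained by fixing all other coordinates.

Let $0<\kappa\leq1$. A graph with node set $\cV$, $|\cV|=N\geq 2$, is an \textbf{$(M,\kappa)$-clique network} if $\cV$ is partitioned into cliques, called \textbf{cells}, with the following two properties.
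\begin{enumerate}
\item Every cell has between $\kappa M$ and $M$ nodes.
\item Call two cells \textbf{matched} if at least $\kappa M$ pairwise disjoint links join them. The graph on the cells defined by this relation is connected.
\end{enumerate}
Any further links are allowed. A lattice graph is an $(M_d,1)$-clique network whose cells are the lines in direction $d$.

Fix $0<p_0\leq1/2$. In the \textbf{percolation model}, each link $xy$ of the supergraph has an independent Bernoulli variable $\xi_{xy}$ with mean in $[p_0,1-p_0]$, and the link is kept when $\xi_{xy}=1$. The adjacency and degree matrices of the resulting graph are $A$ and $\Delta$. Its Laplacian is $L=\Delta-A$ and, when no node is isolated, its row-normalized Laplacian is $\widehat L=I-\Delta^{-1}A$.

\subsection{Observability and Controllability}

A set $X$ of nodes \textbf{observes} $S$ if the numbers $(S^tf)_x$ for $x\in X$ and $0\leq t<N$ determine every $f\in\R^N$. It \textbf{controls} $S$ if the system $\dot f=-Sf+\sum_{x\in X}w_x(t)e_x$ is controllable. The matrices $A$ and $L$ are symmetric. The matrix $\widehat L$ is diagonalizable, and its left eigenvectors are its right eigenvectors multiplied by $\Delta$. By the Popov--Belevitch--Hautus test, for each of the three operators both properties are equivalent to the absence of an eigenvector that vanishes on all of $X$.

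\subsection{Anticoncentration}

Two elementary facts are used. The first goes back to Odlyzko \cite{Odlyzko}. If a random vector has independent coordinates, each with atoms of size at most $\omega$, then it lies in a given affine subspace of codimension $h$ with probability at most $\omega^h$. Indeed, on the subspace some $h$ coordinates are determined by the others. The second is the decoupling inequality \cite{CTV}, which follows from two applications of Cauchy--Schwarz. If $\zeta_1,\zeta_2$ are independent and $\zeta_1',\zeta_2'$ are independent copies of them, then for any set $\mathcal Z$,
\begin{equation}\label{Decouple}
\Pr[(\zeta_1,\zeta_2)\in\mathcal Z]^4\leq\Pr[(\zeta_1,\zeta_2),(\zeta_1',\zeta_2),(\zeta_1,\zeta_2'),(\zeta_1',\zeta_2')\in\mathcal Z].
\end{equation}
The only deeper external result needed is the following.

\begin{theorem}[Kneser's Inequality \cite{Kneser}]\label{KneserThm}
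Nonempty closed subsets $B,B'$ of a torus satisfy $|B+B'|\geq\min(|B|+|B'|,1)$, where $|\cdot|$ is the Haar probability measure.
\end{theorem}

Put $\beta=p_0^2(1-p_0)^2$. For $u\in\R^N$ and $U\subseteq\cV$, define the \textbf{concentration}
\begin{equation}
q(u,U)=\sup\ \Pr\Big[\sum_{y\in U}\zeta_y(u_y-\alpha)=\alpha'\Big].
\end{equation}
The supremum is over all real $\alpha,\alpha'$ and all independent Bernoulli variables $\zeta_y$ with variances at least $\beta$. Such variables have atoms of size at most $1-\beta$. For $z\in\R^j$ and $t>0$, let $\sigma_t(z)=\Pr[\sum_i\eta_iz_i=0]$, where the $\eta_i$ are independent and each is the difference of two independent Poisson variables of mean $t$. The next lemma is a form of the argument of Hal\'asz \cite{Halasz}.

\begin{lemma}[Comparison with Sparser Sums]\label{HalaszLem}
\leavevmode
\begin{enumerate}
\item[(a)] The quantity $\sigma_t(z_1,\ldots,z_j)$ is nonincreasing in $t$ and in $j$.
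\item[(b)] If $y_1,\ldots,y_{j+1}\in U$ are distinct and $z_i=u_{y_i}-u_{y_{i+1}}$, then $q(u,U)\leq\sigma_{\beta/8}(z)$.
\item[(c)] If $z_1,\ldots,z_j$ are nonzero and $k$ is a positive integer, then $\sigma_{k^2t}(z)\leq\sigma_t(z)/k+e^{-tj}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The finitely many real numbers involved generate a free abelian group, whose characters $\theta$ form a torus. Put $\psi(\theta)=\sum_i|1-\theta(z_i)|^2$. Fourier inversion gives $\sigma_t(z)=\int e^{-t\psi}\,d\theta$, which proves (a). For (b), apply Fourier inversion together with
\begin{equation*}
\big|\operatorname{E}\theta(\zeta_y(u_y-\alpha))\big|^2=1-\operatorname{Var}(\zeta_y)\,|\theta(u_y)-\theta(\alpha)|^2,\qquad
\psi(\theta)\leq4\sum_{y\in U}|\theta(u_y)-\theta(\alpha)|^2.
\end{equation*}
In (c) the mean of $\psi$ is $2j$, so $|\{\psi\leq s\}|<1$ for $s\leq j$. Since $\sqrt\psi$ is subadditive, the $k$-fold sumset of $\{k^2\psi\leq s\}$ lies in $\{\psi\leq s\}$. Theorem \ref{KneserThm} gives $k|\{k^2\psi\leq s\}|\leq|\{\psi\leq s\}|$ for $0\leq s\leq j$. Integrating against $te^{-ts}\,ds$ proves (c), because the range $s>j$ contributes at most $e^{-tj}$.
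\end{proof}

\section{Main Results}\label{SecMain}

\begin{theorem}[Eigenvectors of Percolated Clique Networks]\label{MainThm}
For every $p_0$ and $\kappa$ there are $C_0,c>0$ with the following property. Consider the percolation model on an $(M,\kappa)$-clique network with $N$ nodes, where $M\geq C_0\log^2N$. With probability at least $1-e^{-c\sqrt M}$, the random graph is connected and
\begin{enumerate}
\item[(i)] no eigenvector of $A$ has a zero entry;
\item[(ii)] every nonconstant eigenvector of $A$, $L$, or $\widehat L$ takes pairwise distinct values on each cell;
\item[(iii)] each of $A$, $L$, and $\widehat L$ has $N$ distinct eigenvalues.
\end{enumerate}
Moreover, for each fixed real $\lambda_0$, the probability that $\lambda_0$ is an eigenvalue of $A$ or a nonzero eigenvalue of $L$ is at most $e^{-c\sqrt M}$.
\end{theorem}

The three operators are handled together through the symmetric matrix
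\begin{equation}
T(\lambda)=A-\mu\Delta-\nu I,\qquad
(\mu,\nu)=\begin{cases}(0,\lambda)&\text{for }A,\\(1,-\lambda)&\text{for }L,\\(1-\lambda,0)&\text{for }\widehat L.\end{cases}
\end{equation}
Its kernel is the eigenspace for $\lambda$. The parameter $\lambda$ is real, and in the case of $\widehat L$ the value $\lambda=0$ is excluded until the end of the proof. The \textbf{equation at $x$} is
\begin{equation}\label{NodeEq}
(T(\lambda)u)_x=\sum_{y}\xi_{xy}(u_y-\mu u_x)-\nu u_x=0,
\end{equation}
where $y$ runs over the neighbors of $x$ in the supergraph. A vector is \textbf{flat} on a cell if it vanishes there, in the cases of $A$ and $\widehat L$, or if it is constant there, in the case of $L$.

For a subspace $P\subseteq\R^N$, let $E_P(\lambda)=\{u\in P:T(\lambda)u\perp P\}$, and let $\Sigma(P)$ be the set of $\lambda$ with $E_P(\lambda)\neq0$. For a union of cells $\Omega$, let $\R^\Omega$ be the space of vectors that vanish outside $\Omega$, and write $E_\Omega$ for $E_{\R^\Omega}$. The set $\Omega$ is \textbf{simple} if $\dim E_\Omega(\lambda)\leq1$ for all $\lambda$. In particular, the empty set is simple. A \textbf{near solution on $\Omega$} is a pair $(\lambda,u)$ with $u\in\R^\Omega$ that satisfies \eqref{NodeEq} at all nodes of $\Omega$ outside an \textbf{exceptional set} of at most $\sqrt M$ nodes.

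All constants depend only on $p_0$ and $\kappa$. The constant $C_0$ is chosen last, so $M$ and $\sqrt M/\log N$ may be assumed large. An event is \textbf{negligible} if its probability is at most $e^{-c\sqrt M}$ for a constant $c>0$. A union of $N^{O(1)}$ negligible events is negligible. There are at most $(N+1)^{\sqrt M}$ exceptional sets, so a bound $N^{O(1)}e^{-cM}$ for each of them also gives a negligible union. The event that some node is isolated is negligible. Outside it, the coefficient of $\lambda$ in $T(\lambda)$ is a definite matrix, so $|\Sigma(P)|\leq N$ for every $P$.

Finally, fix $0<\epsilon_0<\kappa/20$ so small that a set of at most $M$ elements has at most $e^{\beta\kappa M/4}$ subsets of size at most $5\epsilon_0M$. Put $\delta=\min(\epsilon_0,p_0)/4$.

The first lemma deals with the unknown eigenvalue. It shows that allowing $\lambda$ to range over all real numbers costs only one equation and a polynomial factor.

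\begin{lemma}[Revealing Equations]\label{ExposeLem}
Let $\cF_0\subseteq\cdots\subseteq\cF_n$, with $n\leq N$, be a filtration of a finite probability space. Let $Z_0(\lambda)\subseteq\R^N$ be the kernel of an $\cF_0$-measurable matrix, and let $Z_j(\lambda)=\{u\in Z_{j-1}(\lambda):\ell_j(\lambda)u=0\}$ for an $\cF_j$-measurable row $\ell_j$. Assume that all entries are affine in $\lambda$. Let $\cC_j$ be fixed sets of pairs $(\lambda,u)$ such that
\begin{equation*}
\Pr[\ell_j(\lambda)u=0\mid\cF_{j-1}]\leq\rho_j\leq1\qquad\text{for every }(\lambda,u)\in\cC_j.
\end{equation*}
Call step $j$ \textbf{idle at $\lambda$} if $Z_j(\lambda)=Z_{j-1}(\lambda)$ and this space contains some $u$ with $(\lambda,u)\in\cC_j$. Then for every fixed nonempty set $J$ of steps,
\begin{equation}
\Pr[\text{for some }\lambda,\text{ all steps in }J\text{ are idle at }\lambda]\leq3N^2\max_{i\in J}\prod_{j\in J\setminus\{i\}}\rho_j.
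\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the set of real $\lambda$ at which $\dim Z_j(\lambda)$ exceeds its minimum over $\R$. It is $\cF_j$-measurable. It lies among the roots of a nonzero minor, so $|\Lambda_j|\leq N$.

Let $G_j$ be the event that step $j$ is idle at some $\lambda\notin\Lambda_{j-1}\cup\Lambda_j$. On $G_j$ the minimal dimensions of $Z_{j-1}$ and $Z_j$ agree, and hence $Z_j(\lambda')=Z_{j-1}(\lambda')$ for every $\lambda'\notin\Lambda_{j-1}$. Given $\cF_{j-1}$, select $(\lambda',u')\in\cC_j$ with $\lambda'\notin\Lambda_{j-1}$ and $u'\in Z_{j-1}(\lambda')$. If there is no such pair, $G_j$ cannot occur. Otherwise $G_j$ forces $\ell_j(\lambda')u'=0$. Thus $\Pr[G_j\mid\cF_{j-1}]\leq\rho_j$. By a similar selection, the same bound holds for the event that step $j$ is idle at a given $\cF_{j-1}$-measurable value.

Suppose that all steps in $J$ are idle at $\lambda$. If $\lambda$ lies in no $\Lambda_i$, then $G_j$ holds for all $j\in J$. Otherwise let $i\geq0$ be the first index with $\lambda\in\Lambda_i$, and let $\lambda$ be the $l$th element of $\Lambda_i$. Then $G_j$ holds for $j\in J$ with $j<i$, and each $j\in J$ with $j>i$ is idle at the $l$th element of $\Lambda_i$. In each of these at most $1+(n+1)N$ cases, the conditional bounds multiply.
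\end{proof}

Idle steps will be found by counting, since at most $\dim Z_0(\lambda)$ steps can lower the dimension. The main filtration is the following. To \textbf{expose a cell} $W$ that is listed as $y_1,\ldots,y_n$, let $\cF_0$ contain all link variables except those inside $W$. Then visit $y_n,y_{n-1},\ldots,y_1$. At $y_i$, reveal the links to $y_1,\ldots,y_{i-1}$ and impose the equation at $y_i$, unless $y_i$ is exceptional. By \eqref{NodeEq}, a fixed pair $(\lambda,u)$ satisfies this equation with conditional probability at most $q(u,\{y_1,\ldots,y_{i-1}\})$. Steps at exceptional nodes are never counted as idle.

\begin{lemma}[Absence of Arithmetic Structure]\label{StructLem}
There is a constant $c_1>0$ such that the following holds with $K=c_1\sqrt M$. Let $\Omega$ be a union of cells, and let $W\subseteq\Omega$ be a cell with $n$ nodes. Outside a negligible event, if $\Omega\setminus W$ is simple, then every near solution $(\lambda,u)$ on $\Omega$ that is not flat on $W$ satisfies
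\begin{equation}\label{Poor}
q(u,U)\leq e^{-K}\qquad\text{for all }U\subseteq W\text{ with }|U|\geq\delta n.
\end{equation}
\end{lemma}

\begin{proof}
The proof has three parts. The first sets up a dimension count. The second excludes vectors that repeat one value many times. The third traps any remaining vector of high concentration in a random subspace of large codimension.

\emph{Dimension count.} Fix the exceptional set $X$. It suffices to prove a bound $N^{O(1)}e^{-cM}$ for each $X$. For a subspace $Y\subseteq\R^W$, let $Z_0(\lambda)$ consist of the $u\in\R^\Omega$ with $u|_W\in Y$ that satisfy the equations on $\Omega\setminus(W\cup X)$. These equations involve no link inside $W$. If $\Omega\setminus W$ is simple, then $\dim Z_0(\lambda)\leq\dim Y+1+|X\setminus W|$. Hence, when $W$ is exposed, the number of its nodes that are exceptional or lower the dimension is at most
\begin{equation}\label{Count}
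\dim Y+1+\sqrt M.
\end{equation}
Fix an integer $k$ with $(4/k)^{\delta/4}\leq1/200$, and put $t=\beta/(8k^2)$.

\emph{Repeated values.} Suppose that $u|_W$ has a level set $U_0$ with $|U_0|\geq\delta n/3$, and let $B=W\setminus U_0$. For fixed $B$, let $Y$ be the space of vectors that are constant on $U_0$, so $\dim Y=|B|+1$. Apply Lemma \ref{ExposeLem} to the class of pairs $(\lambda,u)$ for which $u$ is not flat on $W$ and has $U_0$ as a level set. Let $\epsilon>0$ be a small constant.

First suppose $|B|\leq\epsilon n$. If $B\neq\emptyset$, take $y_1\in B$ and $y_2\in U_0$. At every other node $x$, one of the coefficients $u_{y_1}-\mu u_x$ and $u_{y_2}-\mu u_x$ is then nonzero. If $B=\emptyset$, the coefficients equal $(1-\mu)u_x$, which is nonzero because $u$ is not flat. Thus $\rho=1-\beta$ is valid at all nodes other than $y_1,y_2$. By \eqref{Count}, all but $2\epsilon n$ steps are idle. Summing over $B$ and over the set of idle steps gives a probability of at most
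\begin{equation*}
3N^2\Big(\sum_{i\leq2\epsilon n}\binom ni\Big)^2(1-\beta)^{n/2}\leq3N^2e^{-cM},
\end{equation*}
provided that $\epsilon$ is small enough.

Next suppose $|B|>\epsilon n$. Start the list with a large constant number of nodes taken alternately from $B$ and $U_0$. By Lemma \ref{HalaszLem}(b,c), $\rho=2/k$ is valid at all other nodes. By \eqref{Count}, at least $\delta n/4+1$ of these are idle. The probability is at most $3N^2\,4^n(2/k)^{\delta n/4}\leq3N^2e^{-n}$.

\emph{High concentration.} Now suppose that every level set of $u|_W$ has size less than $\delta n/3$, but $q(u,U)>e^{-K}$ for some $U$ with $|U|\geq\delta n$. By collecting level sets, split $U$ into two parts of size at least $\delta n/3$ on which $u$ has no common value. Put $m=\lfloor\delta n/3\rfloor$. Take $y_1,\ldots,y_{m+1}$ alternately from the two parts, in increasing order of label within each part, and list the rest of $W$ in increasing order. At most $3^n$ lists arise in this way. The differences $z_i=u_{y_i}-u_{y_{i+1}}$, $i\leq m$, are nonzero. By Lemma \ref{HalaszLem}(a,b), the numbers $s_j=\sigma_t(z_1,\ldots,z_j)$ are nonincreasing and exceed $e^{-K}$.

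Let $\omega<1$ be the largest atom of the variables $\eta_i$ that define $\sigma_t$. Take $h=\lceil C_1K\rceil$, where $C_1$ depends only on $k$ and $t$ and is so large that, for $K\geq1$,
\begin{equation}\label{ChooseH}
e^{-th}\leq e^{-K}/k,\qquad\omega^h\leq e^{-K}/2.
\end{equation}
Put $r=h+\lceil\sqrt M\rceil+3$, and choose $c_1$ so small that $Kr\leq n$. For $h\leq j\leq m$, round $s_j$ down to a power of two $\bar s_j$. The rounded sequence is monotone and takes values in $(e^{-K}/2,1]$, so it has at most $2^n$ possibilities.

Fix the list and the rounded sequence, and let $\cC$ be the class of all pairs $(\lambda,u)$ with nonzero $z_i$, with $s_m>e^{-K}$, and with this rounded sequence. Lemma \ref{HalaszLem}(b,c) and \eqref{ChooseH} show that for $i\geq h+2$ the step at $y_i$ admits the bound
\begin{equation}\label{RowBound}
\rho=4\bar s_{\min(i-2,m)}/k.
\end{equation}
Let $\mathcal E$ be the event that $\Omega\setminus W$ is simple and that $\cC$ contains a near solution with exceptional set $X$.

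Independently of the graph, draw independent vectors $\eta^{(j)}\in\mathbb Z^j$ for $h\leq j\leq m$, distributed as in the definition of $\sigma_t$. There are $w=m-h+1$ of them. Define
\begin{equation*}
Y=\Big\{v\in\R^W:\ \sum_{i\leq j}\eta^{(j)}_i(v_{y_i}-v_{y_{i+1}})=0\ \text{ for }h\leq j\leq m\Big\}.
\end{equation*}
The vectors that precede $\eta^{(j)}$, padded with zeros, span a subspace of codimension at least $h$ in $\R^j$. For a fixed pair in $\cC$, the vector $\eta^{(j)}$ is therefore orthogonal to $(z_1,\ldots,z_j)$ and outside that span with conditional probability at least $s_j-\omega^h\geq\bar s_j/2$. Consequently
\begin{equation}\label{Trap}
\Pr\nolimits_\eta[u|_W\in Y\text{ and }\dim Y=n-w]\geq\prod_{j=h}^m\frac{\bar s_j}2.
\end{equation}

On the other hand, fix $Y$ of dimension $n-w$, and suppose that $\mathcal E$ occurs with a witness such that $u|_W\in Y$. By \eqref{Count}, at least $w-r+1$ of the nodes $y_i$ with $i\geq h+2$ are idle. The bounds \eqref{RowBound} are nonincreasing in $i$, so a product of $w-r$ of them is at most the product of the first $w-r$. By Lemma \ref{ExposeLem}, summed over at most $2^n$ sets of steps, this has probability at most
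\begin{equation}\label{FixedY}
3N^2\,2^n\prod_{j=h}^{m-r}\frac{4\bar s_j}k.
\end{equation}
By Fubini's theorem, $\Pr[\mathcal E]$ is at most \eqref{FixedY} divided by the right side of \eqref{Trap}. Since $w+r\leq n$, $Kr\leq n$, and $w-r\geq\delta n/4$, this gives
\begin{equation*}
\Pr[\mathcal E]\leq3N^2\,2^{n+w}(2e^K)^r(4/k)^{w-r}\leq3N^2(4e/200)^n.
\end{equation*}
The sum over at most $6^n$ lists and rounded sequences is at most $3N^2e^{-n}$.
\end{proof}

The next lemma converts small concentration into the conclusions of Theorem \ref{MainThm} on a single cell.

\begin{lemma}[One Cell]\label{CellLem}
Fix a real number $\lambda_0$, a union of cells $\Omega$, and a cell $W\subseteq\Omega$. Outside a negligible event, the following holds. If $\Omega\setminus W$ is simple and $u\in E_\Omega(\lambda)$ is not flat on $W$, then $\lambda\neq\lambda_0$, $\dim E_\Omega(\lambda)=1$, and $u$ takes pairwise distinct values on $W$. In the case of $A$, moreover, $u$ has no zero on $W$.
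\end{lemma}

\begin{proof}
The proof first describes a way to resample links that changes $T$ in only one direction. It then treats the values of $\lambda$ that are determined outside $W$, and finally all other values. Condition on the links that are not inside $W$, and assume that $\Omega\setminus W$ is simple. Put $n=|W|$. Whenever a conditioning determines a set $\Sigma(P)$ with more than $N$ elements, some node is isolated, and that case is discarded.

\emph{Resampling.} Let $a=e_x-e_{x'}$ for distinct $x,x'\in W$. Let $\cF_a$ contain the sums $\xi_{xy}+\xi_{x'y}$ for $y\in W\setminus\{x,x'\}$, together with every link variable that appears in none of these sums. Let $U_a$ be the set of $y$ whose sum equals $1$. Given $\cF_a$, the variables $\zeta_y=\xi_{xy}$, $y\in U_a$, are independent and have variances at least $\beta$. Moreover,
\begin{equation}\label{Move}
T=T_0+\sum_{y\in U_a}\zeta_y\,(ag_y^\top+g_ya^\top),\qquad g_y=e_y-\tfrac\mu2(e_x+e_{x'})\perp a,
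\end{equation}
where $T_0$ is $\cF_a$-measurable. In the case of $A$, the vector $a=e_x$ is also allowed. Then $\cF_a$ contains all link variables except $\xi_{xy}$ for $y\in U_a=W\setminus\{x\}$, and \eqref{Move} holds with $g_y=e_y$. Call these vectors $a$ \textbf{moves}. There are at most $N^2$ of them. The bilinear form of $T$ on $a^\perp$ is $\cF_a$-measurable. By Chernoff's bound, $|U_a|\geq2\delta n$ for all moves outside a negligible event.

\emph{Values determined outside $W$.} Let $F\subseteq\R^\Omega$ be the space of vectors that are flat on $W$. It is orthogonal to every move. The form of $T$ on $F$ involves no link inside $W$, so $\Sigma(F)$ is already fixed. The claim is that, outside a negligible event, $E_\Omega(\lambda)\subseteq F$ for each of the at most $N+1$ values $\lambda\in\Sigma(F)\cup\{\lambda_0\}$.

Fix such a $\lambda$. A vector that satisfies \eqref{Poor} is not constant on $W$, so it fails to be orthogonal to some move $a=e_x-e_{x'}$. Fix $a$, condition on $\cF_a$, and put $P=\R^\Omega\cap a^\perp$. Let $\mathcal Z$ be the set of outcomes $\zeta$ for which the conclusion of Lemma \ref{StructLem} holds and $E_\Omega(\lambda)$ contains a vector $a+u'$ with $u'\in P$. Select one such $u'=u'(\zeta)$ for each $\zeta\in\mathcal Z$. It suffices to show that $\mathcal Z$ is negligible.

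Let $\Pi$ be the orthogonal projection onto $P$. Let $T'$ be the operator $\Pi T$ on $P$, which does not depend on $\zeta$, and let $T'^{+}$ be its pseudoinverse. Put $\phi(\zeta)=\Pi Ta=\Pi T_0a+2\sum_y\zeta_yg_y$. For $\zeta\in\mathcal Z$, the equations $\Pi T(a+u')=0$ and $a^\top T(a+u')=0$ give
\begin{equation}\label{Quadratic}
T'u'(\zeta)=-\phi(\zeta),\qquad\phi(\zeta)^\top T'^{+}\phi(\zeta)=a^\top T_0a.
\end{equation}
Split $U_a=U_1\cup U_2$ with $|U_2|=\lfloor\sqrt M\rfloor-2$, so that $|U_1|\geq\delta n$, and write $\zeta=(\zeta_1,\zeta_2)$ accordingly. Suppose that the four outcomes in \eqref{Decouple} lie in $\mathcal Z$, and put
\begin{equation*}
f_i=2\sum_{y\in U_i}(\zeta'_y-\zeta_y)g_y,\qquad v=u'(\zeta_1,\zeta_2)-u'(\zeta_1,\zeta_2').
\end{equation*}
The first identity in \eqref{Quadratic} shows that $T'v=f_2$ and that $f_1$ is in the range of $T'$. The alternating sum of the second identity over the four outcomes gives $f_1^\top T'^{+}f_2=0$. Hence $f_1^\top v=0$.

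For the outcome $(\zeta_1,\zeta_2)$, the pair $(\lambda,v)$ is a near solution on $\Omega$ with exceptional set $U_2\cup\{x,x'\}$. The flat vectors that satisfy the equations on $\Omega\setminus W$ form a fixed space of dimension at most $2$. If $v$ is flat, then $f_2$ lies in the image of that space under $T'$. Since the $g_y$ are linearly independent, this has probability at most $(1-\beta)^{|U_2|-2}$. If $v$ is not flat, then $q(v,U_1)\leq e^{-K}$. As $v$ does not depend on $\zeta_1'$, the equation $f_1^\top v=0$ then has conditional probability at most $e^{-K}$. Thus $\Pr[\mathcal Z]^4\leq(1-\beta)^{|U_2|-2}+e^{-K}$, which proves the claim.

\emph{Other values.} Let $b$ be a move. Let $P$ be either $\R^\Omega$ or $\R^\Omega\cap a^\perp$ for a move $a$ whose support is disjoint from that of $b$. In both cases $b\in P$. If $\lambda\notin\Sigma(F)$, then no nonzero vector of $E_{P\cap b^\perp}(\lambda)$ is flat, since it would belong to $E_F(\lambda)$. These vectors are near solutions with at most four exceptional nodes, so they may be assumed to satisfy \eqref{Poor}. It follows that, outside a negligible event,
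\begin{equation}\label{NoInclusion}
\text{there is no }\lambda\notin\Sigma(F)\text{ with }0\neq E_{P\cap b^\perp}(\lambda)\subseteq E_P(\lambda).
\end{equation}
To see this, condition on $\cF_b$. For each of the at most $N$ values in $\Sigma(P\cap b^\perp)$, select a vector $v\in E_{P\cap b^\perp}(\lambda)$ with $q(v,U_b)\leq e^{-K}$, if there is one. The inclusion forces $b^\top Tv=0$, which by \eqref{Move} has conditional probability at most $e^{-K}$.

Assume \eqref{NoInclusion} for all choices of $P$ and $b$. Let $\lambda\notin\Sigma(F)$, let $a$ be a move, and put $P=\R^\Omega\cap a^\perp$. Suppose that $\dim E_P(\lambda)\geq2$, and take a nonzero $v\in E_P(\lambda)$. By \eqref{Poor}, $v$ is not constant on the part of $W$ outside the support of $a$. Hence $b^\top v\neq0$ for a move $b$ supported there. Then $P=(P\cap b^\perp)\oplus\R v$, and the symmetry of $T$ gives $E_{P\cap b^\perp}(\lambda)=E_P(\lambda)\cap b^\perp\neq0$. This contradicts \eqref{NoInclusion}, so $\dim E_P(\lambda)\leq1$.

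If a nonzero $u\in E_\Omega(\lambda)$ were orthogonal to $a$, it would now span $E_P(\lambda)$. This contradicts \eqref{NoInclusion} for the space $\R^\Omega$ and the move $a$. Therefore no nonzero vector of $E_\Omega(\lambda)$ is orthogonal to a move, which gives all the remaining assertions.
\end{proof}

The hypothesis that the rest of the network is simple can now be verified by adding cells one at a time.

\begin{lemma}[Complements of Cells]\label{SimpleLem}
Outside a negligible event, the complement of every cell and the complement of every union of two cells are simple.
\end{lemma}

\begin{proof}
Fix the removed cells. List the others as $W_1,W_2,\ldots$ in order of decreasing distance from the removed cells in the graph of matched cells. Put $\Omega_i=W_1\cup\cdots\cup W_i$. Then $W_i$ is matched to a cell $W'$ outside $\Omega_i$. It suffices to show that the event that $\Omega_{i-1}$ is simple while $\Omega_i$ is not is negligible.

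Suppose that $\dim E_{\Omega_i}(\lambda)\geq2$. By Lemma \ref{CellLem}, all vectors in this space may be assumed flat on $W_i$. They cannot all vanish there, since they would then belong to $E_{\Omega_{i-1}}(\lambda)$. This settles the cases of $A$ and $\widehat L$.

In the case of $L$, some $u\in E_{\Omega_i}(\lambda)$ equals a nonzero constant on $W_i$. Let $Z_0(\lambda)$ consist of the vectors in $\R^{\Omega_i}$ that are constant on $W_i$ and satisfy the equations on $\Omega_{i-1}$. Its dimension is at most $2$. Take $\lceil\kappa M\rceil$ disjoint links from $W_i$ to $W'$, and let $\cF_0$ contain all other links. Reveal the chosen links one at a time, each time imposing the equation at the endpoint $x\in W_i$. The revealed variable has coefficient $-u_x\neq0$, so $\rho=1-\beta$ is valid for vectors of this kind. All but two steps are idle, and Lemma \ref{ExposeLem} bounds the probability by $3N^4(1-\beta)^{\kappa M-3}$.
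\end{proof}

It remains to show that an eigenvector cannot be flat on part of the network. The exceptional nodes allowed in the next lemma will be needed for Theorem \ref{LeaderThm}.

\begin{lemma}[Unique Continuation]\label{UCLem}
Outside a negligible event, every near solution on $\cV$ that is flat on some cell is zero, in the cases of $A$ and $\widehat L$, or is constant, in the case of $L$.
\end{lemma}

\begin{proof}
The proof first shows that flatness on one cell imposes many constraints on a matched cell. It then shows that only flat vectors meet those constraints, and finally treats vectors that are flat on every cell. Assume the conclusion of Lemma \ref{SimpleLem}, and that of Lemma \ref{StructLem} for $\Omega=\cV$ and every cell. Fix the exceptional set $X$. Each failure probability below is at most $N^{O(1)}e^{-cM}$, which allows the union over $X$.

\emph{Constraints from a matched cell.} Let $W$ and $W'$ be matched by disjoint links $x_jy_j$, $j\leq\lceil\kappa M\rceil$, with $x_j\in W'$ and $y_j\in W$. Put $n=|W|$ and $\Omega=\cV\setminus(W\cup W')$. Let $Z_0(\lambda)$ consist of the vectors that vanish on $W'$ and satisfy the equations on $\Omega\setminus X$. Since $\Omega$ is simple, $\dim Z_0(\lambda)\leq n+1+\sqrt M$. For the same reason, values on $W$ must meet at most one linear condition in order to extend to a solution on $\Omega$. Thus the restriction of $Z_0(\lambda)$ to $W$ has codimension at most $1$ in $\R^W$.

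With all other links in $\cF_0$, reveal the variables $\xi_{x_jy_j}$ in turn and impose the equation at $x_j$ when $x_j\notin X$. The bound $\rho=1-\beta$ is valid for the class $\cC_j$ defined by $u_{x_j}=0\neq u_{y_j}$. Suppose that for some $\lambda$ the final space has dimension greater than $n-\epsilon_0M$. Then at most $2\epsilon_0M-1$ steps lowered the dimension. The restriction of the final space to $W$ therefore has codimension at most $2\epsilon_0M$, so at most $2\epsilon_0M$ of the coordinates $u_{y_j}$ vanish identically on it. Hence all but $5\epsilon_0M$ steps are idle. By the choice of $\epsilon_0$, this has probability at most $3N^2e^{\beta\kappa M/4}(1-\beta)^{\kappa M/2}$. Outside this event, the space
\begin{equation*}
Z(\lambda)=\{u:\ u\text{ is flat on }W'\text{ and satisfies the equations outside }W\cup X\}
\end{equation*}
has dimension at most $n-\epsilon_0M+1$ for every $\lambda$.

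\emph{Propagation of flatness.} Expose $W$ with $Z(\lambda)$ as the initial space. Let $U$ consist of the first $\lceil\delta n\rceil$ nodes of the list, and use the class defined by $q(u,U)\leq e^{-K}$. By Lemma \ref{StructLem}, a near solution that is flat on $W'$ but not on $W$ belongs to this class. It makes at least $\epsilon_0M-1-\sqrt M-|U|\geq\epsilon_0M/2+1$ steps outside $U$ idle. This has probability at most $3N^2\,2^ne^{-K\epsilon_0M/2}$. Since the graph of matched cells is connected, flatness on one cell now implies flatness on all cells. This settles the cases of $A$ and $\widehat L$.

\emph{Vectors that are constant on each cell.} In the case of $L$, fix a rooted spanning tree of the graph of matched cells. Suppose that a near solution is constant on each cell, and that exactly $r\geq1$ cells have a value different from that of their parent. There are at most $N^r$ choices for these cells. For a fixed choice, let $Z_0$ be the space of vectors that are constant on each cell and in which every other nonroot cell has the value of its parent. Its dimension is $r+1$.

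For each chosen cell take $\lceil\kappa M\rceil$ disjoint links to its parent, and let $\cF_0$ contain all other links. Visit the chosen cells with descendants first. Reveal the links of each one in turn, imposing the equation at the endpoint in the child cell unless that endpoint is exceptional. Each equation involves only links revealed so far. For vectors of the stated kind the newest link has a nonzero coefficient, so $\rho=1-\beta$ is valid. All but $r+1$ of the nonexceptional steps are idle. The total probability is at most $\sum_{r\geq1}3N^{2r+3}(1-\beta)^{r\kappa M/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MainThm}]
For each of the three operators, assume the conclusions of Lemmas \ref{SimpleLem} and \ref{UCLem}, and that of Lemma \ref{CellLem} for $\Omega=\cV$ and every cell. This excludes a negligible event. Let $u\neq0$ lie in the kernel of $T(\lambda)$, and in the case of $L$ let $u$ be nonconstant. By Lemma \ref{UCLem}, $u$ is flat on no cell. By Lemmas \ref{SimpleLem} and \ref{CellLem}, the kernel is one-dimensional, $\lambda\neq\lambda_0$, and $u$ takes distinct values on each cell. In the case of $A$, it also has no zero.

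The kernel of $L$ contains the constants, so by the preceding paragraph it contains nothing else. Hence the random graph is connected, and the kernel of $\widehat L$ also consists of the constants. This covers the excluded value $\lambda=0$. All three operators are diagonalizable with real eigenvalues, so each has $N$ distinct eigenvalues.
\end{proof}

The following corollary states the consequences for the model of \cite{KM}. For comparison, the lattice without failures needs at least $\prod_d(M_d-1)$ nodes for observation or control, and it reaches exact consensus with a filter of degree less than $2^D$.

\begin{corollary}[Percolated Lattice Graphs]\label{MainCor}
Consider the percolation model on a lattice graph with $N$ nodes and link probabilities in $[p_0,1-p_0]$. Fix a direction $d$ with $M_d\geq C_0\log^2N$. With probability at least $1-e^{-c\sqrt{M_d}}$, where $C_0$ and $c$ depend only on $p_0$, the following hold.
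\begin{enumerate}
\item[(i)] Every single node observes and controls $A$.
\item[(ii)] Any two nodes on a common line in direction $d$ observe and control $L$ and $\widehat L$.
\item[(iii)] For $S\in\{A,L,\widehat L\}$, every matrix that commutes with $S$ is a polynomial in $S$.
\item[(iv)] For $S\in\{L,\widehat L\}$, the least degree of a polynomial filter that fixes constant signals and maps every signal to a constant is $N-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{MainThm} with the lines in direction $d$ as cells. Parts (i) and (ii) follow from the eigenvector test in Section \ref{SecBackground}. Part (iii) holds for any matrix with distinct eigenvalues. A polynomial has the property in (iv) exactly when it equals $1$ at zero and vanishes at the other $N-1$ eigenvalues.
\end{proof}

\begin{remark}[Other Supergraphs]
Join two points of a cube in $\mathbb Z^D$, of side at least $R$, when their maximum-norm distance is at most $R$. Cutting each axis into intervals of length between $\lfloor R/4\rfloor$ and $R/2$ exhibits a clique network with $M=(R/2)^D$ and with $\kappa$ depending only on $D$. Theorem \ref{MainThm} therefore applies in each fixed dimension once $R^D\geq C\log^2N$. For $D=1$ these are random band graphs. Likewise, place $N$ uniform random points in the unit square and join those at distance at most $\varrho\leq1$. If $N\varrho^2\geq C\log^2N$, a partition into squares of side $1/\lceil3/\varrho\rceil$ and Chernoff's bound show that the theorem applies to this supergraph with high probability.
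\end{remark}

\begin{remark}[Necessary Cell Size]
In the product of a path with a clique of size $M$, all degrees are at most $M+1$. There are then at least $N/(M+2)$ pairwise nonadjacent nodes, and each is isolated independently with probability at least $p_0^{M+1}$. If $M\leq c\log N$ with $c$ small, many nodes are isolated with high probability, and Theorem \ref{MainThm} fails. Its hypothesis therefore cannot be weakened below the order $\log N$.
\end{remark}

For the Laplacians, $e_x$ is not a move, because changing a link at $x$ also changes the degree of the other endpoint. This is why Theorem \ref{MainThm} leaves room for one zero in each cell. The last result reduces this to a logarithmic number of zeros in the whole network. It then uses the fact that algebraically conjugate eigenvectors have the same zeros.

\begin{theorem}[Laplacian Control from One Node]\label{LeaderThm}
For every $p_0$ and $\kappa$ there are $C_0,C>0$ with the following property. In the percolation model on an $(M,\kappa)$-clique network with $M\geq C_0\log^6N$, with probability at least $1-N^{-10}$,
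\begin{enumerate}
\item[(i)] every eigenvector of $L$ or $\widehat L$ has at most $C\log N$ zero entries;
\item[(ii)] all but at most $CNM^{-1/4}\log^{3/2}N$ nodes individually observe and control $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a cell $W$ with $n$ nodes. Assume the conclusions of Theorem \ref{MainThm} and of Lemmas \ref{StructLem}, \ref{SimpleLem}, and \ref{UCLem}. Every nonconstant eigenvector $u$ then satisfies $q(u,W)\leq e^{-K}$.

Choose a maximal set $U\subseteq W$ for which all subset sums of $(u_y)_{y\in U}$ are distinct. By maximality, every value of $u$ on $W$ is a combination of these with coefficients in $\{0,\pm1\}$. The subset sums over $W$ thus take at most $(2n+1)^{|U|}$ values, so $|U|\geq K/\log(2n+1)$. Let $h=\lceil C_2\log N\rceil$, with $C_2$ so large that $h\geq12$ and $(h+1)(1-\beta)^h\leq N^{-10}$. The hypothesis on $M$ gives $h\leq|U|$ and $2h\leq\sqrt M$. Shrink $U$ to size $h$. An equation $\sum_{y\in U}\zeta_y(u_y-\alpha)=\alpha'$ has at most one solution for each value of $\sum_y\zeta_y$. Hence $q(u,U)\leq N^{-10}$.

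Suppose that $u$ vanishes on a set $X$ of $2h$ nodes. Let $Z_0(\lambda)$ consist of the vectors that vanish on $X$ and satisfy the equations outside $W$. This is the kernel of the submatrix of $T(\lambda)$ with rows outside $W$ and columns outside $X$. By symmetry of $T$, a left null vector of that submatrix is a near solution on $\cV$ that vanishes on $W$. It is zero by Lemma \ref{UCLem}. Therefore $\dim Z_0(\lambda)=n-2h$.

Expose $W$ with $U$ at the start of the list, using the class defined by $q(u,U)\leq N^{-10}$. At least $h$ steps outside $U$ are idle. Lemma \ref{ExposeLem}, summed over $X$, $U$, and a set of $h$ idle steps, bounds the probability by $3N^{4h+2}N^{-10(h-1)}\leq N^{-h}$. This proves (i).

The eigenvalues of $L$ are algebraic integers whose conjugates all lie in $[0,N]$. The minimal polynomial of such a number of degree at most $m$ has coefficients bounded by $(N+1)^m$, so there are at most $N^{O(m^2)}$ such numbers. Take $m=c_2M^{1/4}/\sqrt{\log N}$ with $c_2$ small. By the last assertion of Theorem \ref{MainThm}, outside a negligible event every nonzero eigenvalue of $L$ has degree greater than $m$. The nonzero eigenvalues then form at most $N/m$ conjugacy classes.

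An eigenvector for a simple eigenvalue $\lambda$ can be scaled to have entries in $\mathbb Q(\lambda)$. Applying the embeddings of this field produces the eigenvectors of all conjugates of $\lambda$, with the same zero set. By (i), at most $(N/m)\,C\log N$ nodes are zeros of any eigenvector of $L$. This proves (ii).
\end{proof}

On a lattice graph with a common link probability, all nodes are equivalent by symmetry. Under the hypothesis of Theorem \ref{LeaderThm}, a leader chosen before the links fail therefore controls $L$ with probability $1-O(M^{-1/4}\log^{3/2}N)$, where $M$ is the longest side.

\section{Conclusion}\label{SecConclusion}

This paper examined the eigenvectors of percolated lattice graphs, and of other networks built from cliques, for link probabilities bounded away from $0$ and $1$. When the cliques have size at least $C\log^2N$, Theorem \ref{MainThm} shows that with high probability all three usual shift operators have an unambiguous Fourier basis. Any one node then observes and controls the adjacency dynamics, and any two nodes of a cell do so for both Laplacians. When the cliques are much larger than $\log^6N$, Theorem \ref{LeaderThm} shows that almost every single node suffices for the unnormalized Laplacian.

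Several questions remain. It is not proved here that Laplacian eigenvectors have no zeros at all, as \cite{CLNW} expects for the complete graph. The true threshold for the cell size lies between the orders $\log N$ and $\log^2N$, and lattices whose sides are all short, such as the hypercube, are not covered. Finally, unlike the results of \cite{NTV,LL,CLNW} for the complete supergraph, the present theorems give no useful lower bounds on eigenvalue gaps or eigenvector entries. Such bounds would be needed to assess recovery from noisy samples.

\begin{thebibliography}{99}
\bibitem{SM} A. Sandryhaila and J. M. F. Moura, ``Discrete signal processing on graphs,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
\bibitem{Chen} L. Chen, S. Cheng, V. Stankovic, and L. Stankovic, ``How likely is a random graph shift-enabled?'' arXiv:2109.00339.
\bibitem{Marques} A. G. Marques, S. Segarra, G. Leus, and A. Ribeiro, ``Sampling of graph signals with successive local aggregations,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
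\bibitem{Tanner} H. G. Tanner, ``On the controllability of nearest neighbor interconnections,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.
\bibitem{KM} S. Kruzick and J. M. F. Moura, ``Spectral statistics of lattice graph percolation models,'' arXiv:1611.02655.
\bibitem{KM2} S. Kruzick and J. M. F. Moura, ``Spectral statistics of lattice graph structured, non-uniform percolations,'' arXiv:1701.01780.
\bibitem{Chayes} J. T. Chayes, L. Chayes, J. R. Franz, J. P. Sethna, and S. A. Trugman, ``On the density of states for the quantum percolation problem,'' \emph{J. Phys. A}, vol. 19, 1986.
\bibitem{TV} T. Tao and V. Vu, ``Random matrices have simple spectrum,'' \emph{Combinatorica}, vol. 37, 2017.
\bibitem{NTV} H. Nguyen, T. Tao, and V. Vu, ``Random matrices: tail bounds for gaps between eigenvalues,'' \emph{Probab. Theory Related Fields}, vol. 167, 2017.
\bibitem{OT1} S. O'Rourke and B. Touri, ``Controllability of random systems: Universality and minimal controllability,'' arXiv:1506.03125.
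\bibitem{OT2} S. O'Rourke and B. Touri, ``On a conjecture of Godsil concerning controllable random graphs,'' arXiv:1511.05080.
\bibitem{LV} K. Luh and V. Vu, ``Sparse random matrices have simple spectrum,'' arXiv:1802.03662.
\bibitem{LL} P. Lopatto and K. Luh, ``Tail bounds for gaps between eigenvalues of sparse random matrices,'' arXiv:1901.05948.
\bibitem{CLNW} N. J. Christoffersen, K. Luh, H. H. Nguyen, and J. Wang, ``Eigenvalue gaps of the Laplacian of random graphs,'' arXiv:2501.00234.
\bibitem{Han} Y. Han, ``Invertibility for non-Hermitian and symmetric random band matrices with sublinear bandwidth and discrete entries,'' preprint, 2025.
\bibitem{Halasz} G. Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol. 8, 1977.
\bibitem{KKS} J. Kahn, J. Koml\'os, and E. Szemer\'edi, ``On the probability that a random $\pm1$-matrix is singular,'' \emph{J. Amer. Math. Soc.}, vol. 8, 1995.
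\bibitem{CTV} K. Costello, T. Tao, and V. Vu, ``Random symmetric matrices are almost surely nonsingular,'' \emph{Duke Math. J.}, vol. 135, 2006.
\bibitem{Odlyzko} A. M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol. 47, 1988.
\bibitem{Kneser} M. Kneser, ``Summenmengen in lokalkompakten abelschen Gruppen,'' \emph{Math. Z.}, vol. 66, 1956.
\end{thebibliography}

\end{document}
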